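# The optimal rate in the almost sure invariance principle for stochastic approximation procedures in linear filtering theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear stochastic approximation process with step size $1/n$ and random coefficient matrices. Suppose that the eigenvalues of the mean matrix have real parts greater than $\gamma>\frac12$, that the centered partial sums of the matrices are $O(n^q)$ with $0<q<1$, that their norms have bounded arithmetic means, and that the partial sums of the errors are within $O(t^{1/2-\eta})$ of a Brownian motion, $0<\eta<\frac12$. Berger (1997) obtained a Gaussian approximation with error $o(t^{1/2-\sigma})$ for $\sigma<\min\{(1-q)/3,\eta,\gamma-\frac12-\eta\}$. We prove it for $\sigma<\min\{(1-q)/2,\eta,\gamma-\frac12\}$. Under Berger's restriction $\eta<\gamma-\frac12$, the error is $O(t^{q/2}+t^{1/2-\eta})$. These exponents are optimal for the class considered, even if the Gaussian process and the coupling may be chosen freely. We also find the optimal exponents when the means of the norms grow like a small power of $n$, and under an additional first moment condition on the matrices.

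*AMS subject classifications.* Primary 62L20; secondary 60F17, 62M20.

*Key words and phrases.* Stochastic approximation, linear filtering, almost sure invariance principles, optimal rates.

## 1. Introduction

All random variables are defined on a probability space $(\Omega,\mathscr F,P)$. We fix a norm on $\mathbb R^d$ and give $\mathbb R^{d,d}$ the induced operator norm. The integer part of $t$ is $[t]$.

In linear filtering and regression, the best coefficient vector $\theta_0$ solves a Wiener–Hopf equation $\Gamma\theta=Q$, where $\Gamma$ and $Q$ are unknown. Given observations $\Gamma_n$ and $Q_n$ whose arithmetic means converge to $\Gamma$ and $Q$, one estimates $\theta_0$ by

$$X_{n+1}=X_n-n^{-1}(\Gamma_nX_n-Q_n).\tag{1.1}$$

With $U_n:=X_n-\theta_0$ and $V_n:=Q_n-\Gamma_n\theta_0$, this becomes

$$U_{n+1}=(I-n^{-1}\Gamma_n)U_n+n^{-1}V_n,\qquad n\in\mathbb N.\tag{1.2}$$

We ask how closely $nU_{n+1}$ can be approximated by a Gaussian process.

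Almost sure approximations of Robbins–Monro processes go back to Kersting (1977) and Ruppert (1982); see also Berger (1986). For (1.2) with matrices that converge only in the Cesàro sense, Walk and Zsidó (1989) proved convergence and Walk (1988) proved invariance principles. Rates in the almost sure invariance principle were given by Heunis (1994) for stationary mixing data, and by Kouritzin (1996) when the partial sums of both $\Gamma_n$ and $V_n$ admit a Gaussian approximation.

Berger (1997) showed that only the $V_n$ need such an approximation. Apart from a stability condition with parameter $\gamma$ and bounded means of $\|\Gamma_k\|$, he assumed that $\sum_{k\le n}(\Gamma_k-\Gamma)=O(n^q)$ and that the partial sums of the $V_k$ are within $O(t^{1/2-\eta})$ of a Brownian motion. He obtained the error $o(t^{1/2-\sigma})$ for

$$\sigma<\min\{\tfrac13(1-q),\ \eta,\ \gamma-\tfrac12-\eta\}.\tag{1.3}$$

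As far as we know, (1.3) has remained the best result under these assumptions. Tadić (2004) and Kouritzin and Sadeghi (2015) use pathwise assumptions of a similar kind, but estimate the size of $U_n$ itself. Zhang (2016) gives a Gaussian approximation, with an unspecified exponent, for nonlinear procedures with martingale noise and a small remainder. More recent work treats distributional approximation of averaged iterates for independent data [Butyrin, Moulines, Naumov and Samsonov (2026)] and strong approximation for constant step sizes [Keslin and Wu (2026)].

We determine the best possible replacement for (1.3). The results can be summarized as follows.

1. Under Berger's assumptions the error is $O(t^{q/2}+t^{1/2-\eta})$, with no logarithmic factor. Thus $\frac13(1-q)$ becomes $\frac12(1-q)$, the endpoint is attained, and the term $\gamma-\frac12-\eta$ disappears. Theorem 2.1 also allows $\eta\ge\gamma-\frac12$ and slowly growing means of $\|\Gamma_k\|$.
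2. If, in addition to Berger's assumptions, the increments of $\sum(\Gamma_k-\Gamma)$ over $n$ steps are $O(n^q)$ in mean, then every $\sigma<\min\{1-q,\eta\}$ is allowed (Theorem 2.2). Nothing is assumed about the dependence between matrices and errors.
3. These exponents cannot be increased (Theorem 2.3). In particular, there are independent standard normal $V_k$ and scalars $\Gamma_k$, uniformly close to $\Gamma$ and satisfying Berger's assumptions, for which *no* Gaussian sequence approximates $nU_{n+1}$ within $o(n^{q/2})$.

The proofs use partial summation, as do those of Walk and Zsidó and of Berger, but need no estimates for matrix products. They reduce the problem to one bilinear sum of the matrices against the errors. To estimate it, we approximate the Brownian path uniformly by a path of small total variation. This device comes from Young integration; see Young (1936) and especially Łochowski (2015). For the lower bounds we choose the $\Gamma_k$ so as to steer the process onto a lattice. The Appendix treats approximating processes other than Brownian motion.

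## 2. The results

Let $\Gamma\in\mathbb R^{d,d}$, and let $U_n,V_n,\Gamma_n$ satisfy (1.2), with $U_1$ an arbitrary random vector. Put $\Lambda:=\Gamma-I$ and

$$D_k:=\Gamma_k-\Gamma,\quad G_n:=\sum_{k=1}^nD_k,\quad S_n:=\sum_{k=1}^nV_k,\quad Z(t):=[t]\,U_{[t]+1},$$

with $G_0=0$ and $S_0=0$. Constants in almost sure $O$-estimates may depend on $\omega$.

**Condition 2.1.** There are $\gamma>\frac12$ and $K<\infty$ such that $\|e^{-u\Gamma}\|\le Ke^{-\gamma u}$ for all $u\ge0$.

**Condition 2.2.** For some $q\in(0,1)$, $\|G_n\|=O(n^q)$ a.s.

**Condition 2.3.** For some $p\in[1,1+q]$, $\sum_{k\le n}\|\Gamma_k\|=O(n^p)$ a.s.

**Condition 2.4.** For some $\eta\in(0,\frac12)$ there is a centered $\mathbb R^d$-valued Brownian motion $W$, with $W(0)=0$ and arbitrary covariance matrix, such that $\|S_{[t]}-W(t)\|=O(t^{1/2-\eta})$ a.s. for $t\ge1$.

Berger's hypotheses are these with $p=1$, $\eta<\gamma-\frac12$ and a slightly stronger form of Condition 2.1. We assume that

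$$p+q<2\quad\text{and}\quad p-1<\eta,\tag{2.1}$$

which is automatic if $p=1$. Define

$$\sigma_1:=1-\tfrac12(p+q),\qquad\sigma_2:=\eta-(p-1),\qquad\sigma_3:=\gamma-\tfrac12,$$

and $\sigma_*:=\min\{\sigma_1,\sigma_2,\sigma_3\}$. The approximating process is the one used by Berger:

$$Y(t):=W(t)-\Lambda\int_0^1s^{\Lambda-I}W(st)\,ds.\tag{2.2}$$

The integral converges because $\|s^{\Lambda-I}\|\le Ks^{\gamma-2}$ and $\gamma>\frac12$.

**Theorem 2.1.** *Assume Conditions 2.1–2.4 and (2.1). If $\sigma_3\ne\min\{\sigma_1,\sigma_2\}$, then*

$$\|[t]U_{[t+1]}-Y(t)\|=O(t^{1/2-\sigma_*})\quad\text{a.s. as }t\to\infty.\tag{2.3}$$

*If $\sigma_3=\min\{\sigma_1,\sigma_2\}$, the same holds with an additional factor $\log t$. In particular, if $p=1$ and $\eta<\gamma-\frac12$, then*

$$\|[t]U_{[t+1]}-Y(t)\|=O(t^{q/2}+t^{1/2-\eta})\quad\text{a.s.}\tag{2.4}$$

**Remark 2.1.** For $q=\frac12$, $\eta\ge\frac14$ and large $\gamma$, (1.3) gives the error $O(t^{1/3+\varepsilon})$, while (2.4) gives $O(t^{1/4})$. Also, Condition 2.2 implies Condition 2.3 with $p=1+q$. Hence, if $q<\eta$, Condition 2.3 can be omitted, and the theorem holds with $\sigma_*=\min\{\frac12-q,\eta-q,\gamma-\frac12\}$.

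**Theorem 2.2.** *Assume Conditions 2.1–2.4 with $p=1$, and suppose that for some constant $C$,*

$$E\|G_{m+n}-G_m\|\le Cn^q\quad\text{for all }m\ge0,\ n\ge1.\tag{2.5}$$

*Then, for every $\sigma<\sigma^*:=\min\{1-q,\eta,\gamma-\frac12\}$,*

$$\|[t]U_{[t+1]}-Y(t)\|=o(t^{1/2-\sigma})\quad\text{a.s. as }t\to\infty.\tag{2.6}$$

**Remark 2.2.** For a stationary sequence $(\Gamma_k)$, (2.5) reduces to $E\|G_n\|\le Cn^q$, and Condition 2.3 with $p=1$ then follows from the ergodic theorem.

By a *Gaussian competitor* we mean any sequence $(\xi_n)$ of normally distributed random variables on $(\Omega,\mathscr F,P)$ or on an extension of it. The means, the variances (possibly zero) and the joint distribution are arbitrary.

**Theorem 2.3.** *Let $d=1$ and $\Gamma=\gamma>\frac12$. Let $q\in(0,1)$, $p\in[1,1+q]$ and $\eta\in(0,\frac12)$ satisfy (2.1), and suppose that $(\Omega,\mathscr F,P)$ carries a standard Brownian motion $W$.*

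(a) *For each $i\in\{1,2\}$ there are $U_1$, $(\Gamma_k)$ and $(V_k)$ satisfying Conditions 2.1–2.4 such that, for every Gaussian competitor,*

$$\limsup_{n\to\infty}n^{-1/2+\sigma_i}|nU_{n+1}-\xi_n|>0\quad\text{a.s.}$$

*For $i=1$ the $V_k$ can be taken independent and standard normal. If $p=1$, one can have $|\Gamma_k-\Gamma|\le a_0$ for all $k$, with any prescribed $a_0>0$.*

(b) *There is an example satisfying the hypotheses of Theorem 2.1 such that, for every $\sigma>\sigma_*$ and every Gaussian competitor,*

$$\limsup_{n\to\infty}n^{-1/2+\sigma}|nU_{n+1}-\xi_n|=\infty\quad\text{a.s.}\tag{2.7}$$

(c) *If $p=1$, there is an example satisfying the hypotheses of Theorem 2.2 such that (2.7) holds for every $\sigma>\sigma^*$ and every Gaussian competitor.*

**Remark 2.3.** By (a), the $O$ in (2.4) cannot be replaced by $o$. Theorem 2.3 is a worst-case statement: the examples are not stationary, and the coefficients or the initial value depend on future errors, as the hypotheses permit. Remark 4.1 shows that a martingale structure gives a better rate than (2.4) in general does.

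**Remark 2.4.** If (2.1) fails, no exponent $\sigma>0$ is valid for the whole class. Indeed, apply (b) with $p$ replaced by a number slightly below $\min\{2-q,1+\eta\}$. This strengthens Condition 2.3 and makes $\sigma_*$ arbitrarily small.

Theorems 2.1 and 2.2 are proved in Sections 3 and 4, and Theorem 2.3 in Section 5.

## 3. Auxiliary results

The letters $C$ and $c$ denote positive constants that do not depend on the running indices. Except in Lemma 3.4, this section concerns a single sample path for which Conditions 2.1–2.3 hold.

**Lemma 3.1.** *Let $x_k\ge0$ and $\sum_{k\le n}x_k=O(n^r)$. If $r+\alpha>0$, then $\sum_{k\le n}k^\alpha x_k=O(n^{r+\alpha})$.*

*Proof.* The indices in $[2^j,2^{j+1})$ contribute $O(2^{j(r+\alpha)})$. Sum over $j\le\log_2n$. □

For measurable, locally bounded $z:[1,\infty)\to\mathbb R^d$, put

$$\mathcal Lz(t):=z(t)+\Lambda\int_1^tz(s)\,\frac{ds}{s}.$$

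**Lemma 3.2.** *If $\mathcal Lz=f$, then*

$$\|z(t)\|\le\|f(t)\|+K\|\Lambda\|\int_1^t\Big(\frac st\Big)^{\gamma-1}\|f(s)\|\,\frac{ds}{s}.\tag{3.1}$$

*In particular, $f(t)=O(t^\rho)$ implies $z(t)=O(t^{\max\{\rho,1-\gamma\}})$ if $\rho\ne1-\gamma$, and $z(t)=O(t^\rho\log t)$ if $\rho=1-\gamma$.*

*Proof.* The function $F(t):=\int_1^tz(s)s^{-1}ds$ is locally absolutely continuous, and $(t^\Lambda F(t))'=t^{\Lambda-I}f(t)$ almost everywhere. Therefore

$$z(t)=f(t)-\Lambda\int_1^t(s/t)^\Lambda f(s)\,s^{-1}ds.$$

Condition 2.1 gives $\|(s/t)^\Lambda\|\le K(s/t)^{\gamma-1}$ for $s\le t$. □

The next result shows that, up to a smaller remainder, the fluctuations of the matrices act only through

$$T_n:=\sum_{k=1}^nk^{-1}G_kV_k.$$

**Proposition 3.1.** *Let $\kappa:=2-p-q>0$, and suppose that $\|S_n\|+\|T_n\|=O(n^\beta)$ for some $\beta\in(\frac12,1)$. Then $\|U_n\|=O(n^{\beta-1})$. Moreover, for every $\rho>0$ with $\rho\ge\beta-\kappa$,*

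$$\mathcal LZ(t)=S_{[t]}+T_{[t]}+O(t^\rho).\tag{3.2}$$

*The implied constants depend only on $\Gamma$, $\|U_1\|$, the exponents and the constants in the hypotheses.*

*Proof.* By (1.2), $kU_{k+1}-(k-1)U_k=V_k-\Lambda U_k-D_kU_k$. Hence

$$Z(n)+\Lambda\sum_{k=1}^nU_k=S_n-\sum_{k=1}^nD_kU_k.$$

Partial summation and a second use of (1.2) give

$$\begin{aligned}\sum_{k=1}^nD_kU_k&=G_nU_{n+1}-\sum_{k=1}^nG_k(U_{k+1}-U_k)\\&=G_nU_{n+1}-T_n+\sum_{k=1}^nk^{-1}G_k\Gamma_kU_k.\end{aligned}$$

Thus, with $n=[t]$, we have $\mathcal LZ(t)=S_n+T_n+R(t)$, where

$$R(t):=-G_nU_{n+1}-\sum_{k=1}^nk^{-1}G_k\Gamma_kU_k+\Lambda\Big(\int_1^tZ(s)\frac{ds}s-\sum_{k=1}^nU_k\Big).$$

Put $M_n:=\max_{k\le n+1}k^{1-\beta}\|U_k\|$, and let $\rho>0$ satisfy $\rho\ge\beta-\kappa$. Since $p\ge1$, the first term of $R(t)$ has norm at most $CM_nn^{q+\beta-1}\le CM_nn^\rho$. By Lemma 3.1, the second has norm at most

$$CM_n\sum_{k\le n}k^{q+\beta-2}\|\Gamma_k\|\le CM_n\sum_{k\le n}k^{\rho-p}\|\Gamma_k\|\le CM_nn^\rho.$$

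The bracket in the third term equals

$$-U_1+\sum_{k=1}^{n-1}\big(k\log(1+k^{-1})-1\big)U_{k+1}+n\log(t/n)\,U_{n+1}.$$

Its norm is at most $M_n(2+\sum_kk^{\beta-2})\le CM_n$. Consequently,

$$\|R(t)\|\le CM_{[t]}\,t^\rho.\tag{3.3}$$

It remains to bound $M_n$. Choose $\rho_0$ with $\max\{\frac12,\beta-\kappa\}<\rho_0<\beta$. Then $\rho_0>1-\gamma$. Since $M_n$ is nondecreasing, (3.1) and (3.3) yield $\|Z(n)\|\le Cn^\beta+CM_nn^{\rho_0}$. So there are $n_0$ and $C_0$ such that

$$(n+1)^{1-\beta}\|U_{n+1}\|\le C_0+\tfrac12M_n\quad\text{for }n>n_0.$$

This implies $M_n\le\max\{M_{n-1},2C_0\}$ for $n>n_0$, and hence $\sup_nM_n\le\max\{M_{n_0},2C_0\}$. Finally, (1.2) and the bounds $\|\Gamma_k\|\le Ck^p$, $\|V_k\|\le Ck^\beta$ bound $M_{n_0}$ in terms of the stated quantities. Now (3.2) follows from (3.3). □

**Lemma 3.3.** *Let $(A_k)_{k\ge0}$ and $(B_k)_{k\ge0}$ be sequences in $\mathbb R^d$.*

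(a) *If $\sum_{k\le n}\|A_k-A_{k-1}\|=O(n^\alpha)$ with $\alpha+q>1$, then*
$$\sum_{k\le n}k^{-1}G_k(A_k-A_{k-1})=O(n^{\alpha+q-1}).$$

(b) *If $\|B_n\|=O(n^b)$ with $b>0$, then*
$$\sum_{k\le n}k^{-1}G_k(B_k-B_{k-1})=O(n^{b+p-1}).$$

*Proof.* Part (a) follows from Condition 2.2 and Lemma 3.1. The sum in (b) equals

$$\frac{G_nB_n}{n}-G_1B_0-\sum_{k=1}^{n-1}\Big(\frac{G_{k+1}}{k+1}-\frac{G_k}{k}\Big)B_k.$$

The matrix in parentheses has norm at most $k^{-1}(\|D_{k+1}\|+C)$. Apply Condition 2.3 and Lemma 3.1. □

The following lemma uses the usual level-crossing approximation of a continuous path. Deterministic blocks would lose a logarithmic factor here.

**Lemma 3.4.** *Let $\nu\in[0,\frac12)$. Almost surely there is a sequence $(A_k)_{k\ge0}$ with*

$$\|W(k)-A_k\|\le k^\nu\quad(k\ge1),\qquad\sum_{k=1}^n\|A_k-A_{k-1}\|=O(n^{1-\nu}).$$

*Proof.* We may assume that the covariance matrix of $W$ is not zero. For $j\ge0$, put $r_j:=2^{j\nu}$, $\tau_{j,0}:=2^j$ and

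$$\tau_{j,i+1}:=\inf\{t>\tau_{j,i}:\|W(t)-W(\tau_{j,i})\|=r_j\}.$$

By scaling and the strong Markov property, for fixed $j$ the variables $r_j^{-2}(\tau_{j,i+1}-\tau_{j,i})$ are independent copies of the exit time $\tau$ of $W$ from the unit ball. Let $N_j$ be the number of $i\ge1$ with $\tau_{j,i}\le2^{j+1}$. Markov's inequality gives

$$P(N_j\ge m)\le\exp(2^{j(1-2\nu)})\,(Ee^{-\tau})^m.$$

Since $Ee^{-\tau}<1$, the Borel–Cantelli lemma shows that $N_j=O(2^{j(1-2\nu)})$ a.s.

Define $A(t):=W(\tau_{j,i})$ for $t\in[2^j,2^{j+1})\cap[\tau_{j,i},\tau_{j,i+1})$. Then $\|W(t)-A(t)\|\le r_j\le t^\nu$. On $(2^j,2^{j+1}]$ the step function $A$ has at most $N_j+1$ jumps, each of norm at most $r_j$. Its variation there is therefore $O(2^{j(1-\nu)})$. Take $A_0:=0$ and $A_k:=A(k)$. □

## 4. Proofs of Theorems 2.1 and 2.2

Write $Y=W-\Lambda J$, where $J(t):=t^{-\Lambda}\int_0^ts^{\Lambda-I}W(s)\,ds$. Then $J'(t)=Y(t)/t$, so

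$$\mathcal LY(t)=W(t)-\Lambda J(1).\tag{4.1}$$

By Condition 2.4 and the law of the iterated logarithm, $\|S_n\|=O(n^\beta)$ a.s. for every $\beta>\frac12$.

*Proof of Theorem 2.1.* Put

$$\nu:=\tfrac12(1+q-p)\in[0,\tfrac12),\qquad\rho:=\tfrac12-\min\{\sigma_1,\sigma_2\}\in(0,\tfrac12).$$

Take $(A_k)$ from Lemma 3.4 and let $B_k:=S_k-A_k$. Then $\|B_k\|=O(k^{\max\{\nu,1/2-\eta\}})$. We have

$$q-\nu=\nu+p-1=\tfrac12-\sigma_1,\qquad(\tfrac12-\eta)+p-1=\tfrac12-\sigma_2.$$

Since $V_k=(A_k-A_{k-1})+(B_k-B_{k-1})$, Lemma 3.3 gives $\|T_n\|=O(n^\rho)$.

Proposition 3.1 therefore applies with every $\beta\in(\frac12,1)$. In particular,

$$\|U_n\|=O(n^{-1/2+\varepsilon})\quad\text{a.s. for every }\varepsilon>0.\tag{4.2}$$

Take $\beta=\frac12+\sigma_1$. As $\kappa=2\sigma_1$, we have $\beta-\kappa=\frac12-\sigma_1\le\rho$. From (3.2), (4.1) and Condition 2.4,

$$\mathcal L(Z-Y)(t)=S_{[t]}-W(t)+T_{[t]}+O(t^\rho)=O(t^\rho).$$

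Since $1-\gamma=\frac12-\sigma_3$, Lemma 3.2 completes the proof. □

We record a consequence of this proof for use in Section 5.

**Uniformity.** Fix $W$, $(V_k)$ and $U_1$. Outside a null set that does not involve the matrices, the estimates (4.2) and (2.3), with its logarithmic factor where needed, hold uniformly over all sequences $(\Gamma_k)$ that satisfy Conditions 2.2 and 2.3 with given constants.

*Proof of Theorem 2.2.* Raising $q$ to $\frac12$ preserves the hypotheses and, since $\eta<\frac12$, leaves $\sigma^*$ unchanged. So assume $q\ge\frac12$, and fix a small $\varepsilon>0$. We first estimate

$$P_n:=\sum_{k=1}^nG_k\big(W(k)-W(k-1)\big)$$

by a dyadic decomposition, as in the proof of Young's inequality for Stieltjes integrals. For $1\le k<2^j$,

$$G_k=\sum_{l=0}^{j-1}\big(G_{2^l[k/2^l]}-G_{2^{l+1}[k/2^{l+1}]}\big).$$

For $k\in[i2^l,(i+1)2^l)$, the $l$th summand is zero if $i$ is even and equals $G_{i2^l}-G_{(i-1)2^l}$ if $i$ is odd. Gaussian tail bounds and the Borel–Cantelli lemma show that, almost surely,

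$$\|W(m')-W(m)\|\le C\sqrt{j(m'-m)}$$

for all $j\ge1$ and all integers $0\le m\le m'\le2^j$. Hence $\max_{n<2^j}\|P_n\|\le C\sqrt j\,\Xi_j$, where

$$\Xi_j:=\sum_{l=0}^{j-1}2^{l/2}\sum_{i=1}^{2^{j-l}-1}\|G_{i2^l}-G_{(i-1)2^l}\|.$$

By (2.5),

$$E\Xi_j\le C2^j\sum_{l<j}2^{l(q-1/2)}\le Cj\,2^{j(q+1/2)}.$$

So $\sum_j\sqrt j\,2^{-j(q+1/2+\varepsilon)}\Xi_j$ has finite expectation, and $\|P_n\|=O(n^{q+1/2+\varepsilon})$ a.s. Partial summation now gives

$$\sum_{k\le n}k^{-1}G_k\big(W(k)-W(k-1)\big)=\frac{P_n}n+\sum_{k<n}\frac{P_k}{k(k+1)}=O(n^{q-1/2+\varepsilon}).$$

Combining this with Lemma 3.3(b) for $B_k=S_k-W(k)$, we obtain

$$\|T_n\|=O(n^\rho),\qquad\rho:=\max\{q-\tfrac12+\varepsilon,\ \tfrac12-\eta\}.\tag{4.3}$$

Apply Proposition 3.1 with $\beta=\frac12+\varepsilon$, for which $\beta-\kappa=q-\frac12+\varepsilon\le\rho$. As before, $\mathcal L(Z-Y)(t)=O(t^\rho)$. Since $\varepsilon$ is arbitrary, Lemma 3.2 gives (2.6). □

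**Remark 4.1.** In Theorem 2.2, assumption (2.5) can be replaced by the following: $(V_k)$ is a martingale difference sequence for a filtration $(\mathscr F_k)$, $\sup_kE(\|V_k\|^2\mid\mathscr F_{k-1})<\infty$ a.s., and $\Gamma_k$ is $\mathscr F_{k-1}$-measurable. Indeed, again take $q\ge\frac12$. The terms of $\sum_kk^{-q-1/2-\varepsilon}G_kV_k$ have summable conditional second moments, so the series converges a.s. Kronecker's lemma gives (4.3), and the rest of the proof is unchanged.

## 5. Proof of Theorem 2.3

Here $d=1$, $\Gamma=\gamma$, and $W$ is standard. Integration by parts in (2.2) gives $Y(t)=\int_0^t(s/t)^{\gamma-1}dW(s)$, so

$$EY(s)Y(t)=\frac{s\,(s/t)^{\gamma-1}}{2\gamma-1}\quad\text{for }0<s\le t.\tag{5.1}$$

All our examples satisfy the hypotheses of Theorem 2.1. In each of them, therefore, $Z(n)/\sqrt n$ converges in distribution to a nondegenerate normal law.

We use the familiar fact that lattice variables cannot be approximated too well by normal ones, in the following form.

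**Lemma 5.1.** *Let $n_j\to\infty$ and $0<h_j=o(\sqrt{n_j})$. Suppose that $\zeta_j/\sqrt{n_j}$ converges in distribution to a continuous law, and that $\operatorname{dist}(\zeta_j/h_j,\mathbb Z)\to0$ in probability. Then, for any normal random variables $\xi_j$,*

$$\limsup_{j\to\infty}h_j^{-1}|\zeta_j-\xi_j|>0\quad\text{a.s.}$$

*Proof.* Fix $\varepsilon\in(0,\frac14)$, and let $s_j$ be the standard deviation of $\xi_j$.

If $s_j\ge h_j$, then $\xi_j/h_j$ has a unimodal density $f$ bounded by $\frac12$, so $\sum_{m\in\mathbb Z}f(x+m)\le2$ for all $x$. Thus $P(\operatorname{dist}(\xi_j/h_j,\mathbb Z)\le2\varepsilon)\le8\varepsilon$, and

$$P(|\zeta_j-\xi_j|\le\varepsilon h_j)\le8\varepsilon+o(1).\tag{5.2}$$

If $s_j<h_j$, Chebyshev's inequality bounds the left side of (5.2) by

$$\varepsilon+\sup_xP\big(|\zeta_j-x|\le(1+\varepsilon^{-1/2})h_j\big).$$

The supremum tends to zero, because the limit law is continuous and $h_j=o(\sqrt{n_j})$. So (5.2) holds in both cases. By Fatou's lemma, $P(\limsup_jh_j^{-1}|\zeta_j-\xi_j|<\varepsilon)\le8\varepsilon$. Let $\varepsilon\downarrow0$. □

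**The steering construction.** Let $U_1=0$ and $V_k=W(k)-W(k-1)+e_k$, with deterministic $e_k$. Let $n$ run through the powers of two from some sufficiently large $n_0\ge2\gamma$ on, and put $I_n:=\{n+1,\dots,2n\}$. For each $n$ we shall specify a mesh $h_n>0$ and random numbers $d_k$, $k\in I_n$.

Set $\Gamma_k:=\gamma$ for $k\le n_0$. Suppose that $\Gamma_k$ has been defined for $k\le n$. For $u\in[0,1]$, let $U^{(u)}$ solve (1.2) with these coefficients up to time $n$, with $\gamma+ud_k$ on $I_n$, and with $\gamma$ thereafter. The map $u\mapsto2nU^{(u)}_{2n+1}$ is continuous. Let $u_n$ be the least $u$ at which its value lies in $h_n\mathbb Z$, and let $u_n:=0$ if there is no such $u$. As a hitting time of a closed set, $u_n$ is measurable. Define

$$\Gamma_k:=\gamma+u_nd_k\quad\text{for }k\in I_n.$$

By the intermediate value theorem, $Z(2n)\in h_n\mathbb Z$ whenever $|\delta_n|\ge h_n$, where $\delta_n:=2n(U^{(1)}_{2n+1}-U^{(0)}_{2n+1})$. Subtracting the two recursions gives

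$$\delta_n=-\sum_{k\in I_n}w_kd_kU_k^{(1)},\qquad w_k:=\frac{2n}k\prod_{i=k+1}^{2n}\Big(1-\frac\gamma i\Big).\tag{5.3}$$

With $w_{2n+1}:=w_{2n}$, we have $c\le w_k\le C$ and $|w_{k+1}-w_k|\le C/n$ on $I_n$.

In Examples 1–3, Conditions 2.2 and 2.3 hold with deterministic constants for every choice of the multipliers $u_n\in[0,1]$. The uniformity statement of Section 4 thus applies to all the processes $U^{(1)}$ at once. By Lemma 5.1, it suffices in each case to show that

$$P(|\delta_n|\ge h_n)\to1\tag{5.4}$$

for a suitable $h_n=o(\sqrt n)$. It then follows that $\limsup h_n^{-1}|Z(2n)-\xi_{2n}|>0$ a.s. for every Gaussian competitor.

**Oscillating coefficients.** The first two examples share a pattern. Let $a:=a_0n^{p-1}$, and let $\ell\in[2,n]$ be a power of two. Split $I_n$ into $n/\ell$ consecutive blocks $I_{n,i}$ of length $\ell$. Put $\psi_k:=\operatorname{dist}(k,\ell\mathbb Z)$ and

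$$\chi_i:=\sum_{k\in I_{n,i}}\psi_kw_{k+1}k^{-1}V_k.$$

Define $g_n:=0$, $g_k:=a\psi_k\operatorname{sign}\chi_i$ for $k\in I_{n,i}$, and $d_k:=g_k-g_{k-1}$. Then $|d_k|\le a$, $|g_k|\le a\ell$ and $g_{2n}=0$. In particular, $G_k=u_ng_k$ on $I_n$. Condition 2.3 holds, and so does Condition 2.2 provided $a\ell=O(n^q)$.

Partial summation in (5.3), followed by (1.2), gives

$$\begin{aligned}\delta_n&=\sum_{k\in I_n}g_k\big(w_{k+1}U^{(1)}_{k+1}-w_kU^{(1)}_k\big)\\&=a\sum_i|\chi_i|+\sum_{k\in I_n}g_k\Big(w_{k+1}-w_k-\frac{w_{k+1}(\gamma+d_k)}k\Big)U_k^{(1)}.\end{aligned}$$

By (4.2), the last sum is $O(a^2\ell n^{-1/2+\varepsilon})$ a.s. The $\chi_i$ are independent normal variables with variances between $c\ell^3n^{-2}$ and $C\ell^3n^{-2}$. Hence $\operatorname{Var}\sum_i|\chi_i|\le C\ell^2/n$. With $m_n:=\sum_iE|\chi_i|$, we conclude that

$$\delta_n/a=m_n+O_P(a\ell n^{-1/2+\varepsilon})\quad\text{for every }\varepsilon>0.\tag{5.5}$$

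**Example 1.** Let $e_k=0$, and let $\ell$ be the power of two in $[2n^{1+q-p},4n^{1+q-p})$. Then $\ell\le n$ for large $n$, and $a\ell=O(n^q)$. Condition 2.4 holds because $W(t)-W([t])=O(\sqrt{\log t})$ a.s. We have

$$m_n\ge c\,\frac n\ell\,\frac{\ell^{3/2}}n=c\sqrt\ell,$$

and $a\sqrt\ell$ is of exact order $n^{1/2-\sigma_1}$. For $\varepsilon<\sigma_1$, the remainder in (5.5) is therefore $o_P(\sqrt\ell)$. So (5.4) holds with $h_n=cn^{1/2-\sigma_1}$ for a small $c>0$.

**Example 2.** Let $\ell=2$, so that $a\ell=O(n^q)$ because $p\le1+q$. Choose the $e_k$ so that $e_1+\dots+e_k$ equals $k^{1/2-\eta}$ for odd $k$ and zero for even $k$. Condition 2.4 holds. Each $\chi_i$ has the form $w_{k+1}k^{-1}V_k$ with $k$ odd, so $E\chi_i\ge cn^{-1/2-\eta}$ and $m_n\ge cn^{1/2-\eta}$. Since $p<\frac32$, the remainder in (5.5) is $o_P(1)$ for small $\varepsilon$. So (5.4) holds with

$$h_n=cn^{p-1/2-\eta}=cn^{1/2-\sigma_2}.$$

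If $p=1$, then $|G_k|\le2a_0$, and this example also satisfies (2.5).

Examples 1 and 2 prove part (a).

**Example 3.** Let $p=1$, $e_k=0$ and $d_k=n^{q-1}$ on $I_n$. Then $|D_k|\le2k^{q-1}$, so Conditions 2.2–2.4 and (2.5) hold. By the uniform version of Theorem 2.1,

$$U_k^{(1)}=\frac{Y(k-1)}{k-1}+o(n^{-1/2})\quad\text{a.s., uniformly in }k\in I_n.$$

Hence (5.3) gives

$$\delta_n=-n^{q-1}\Big(\sum_{k\in I_n}\frac{w_kY(k-1)}{k-1}+o(\sqrt n)\Big).$$

The sum is a centered normal variable, and by (5.1) its variance is at least $cn$. So (5.4) holds with $h_n=n^{q-1/2}/\log n$.

**Example 4.** Let $\gamma<1$, $\Gamma_k\equiv\gamma$ and $V_k=W(k)-W(k-1)$. Conditions 2.2–2.4 and (2.5) hold. This time we steer with the initial value. We have $Z(n)=Z^0(n)+\pi_nU_1$, where $Z^0$ corresponds to $U_1=0$ and

$$\pi_n:=n\prod_{k\le n}(1-\gamma/k)$$

is of exact order $n^{1-\gamma}$. Put $n_j:=2^{j^2}$ and $h_j:=\pi_{n_j}/j!=n_j^{1-\gamma-o(1)}$. Choose $x_j\in[0,1/j!)$ successively so that

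$$Z^0(n_j)+\pi_{n_j}(x_1+\dots+x_j)\in h_j\mathbb Z,$$

and let $U_1:=\sum_jx_j$. Then

$$\operatorname{dist}(Z(n_j)/h_j,\mathbb Z)\le j!\sum_{i>j}1/i!\to0.$$

Lemma 5.1 gives (2.7) for every $\sigma>\gamma-\frac12$.

To prove (b), use Example 1, 2 or 4 according as $\sigma_*$ equals $\sigma_1$, $\sigma_2$ or $\sigma_3$. To prove (c), use Example 3, 2 or 4 according as $\sigma^*$ equals $1-q$, $\eta$ or $\gamma-\frac12$. Example 4 is needed only when $\gamma<1$, because $\sigma_*$ and $\sigma^*$ are less than $\frac12$. □

## APPENDIX

**An extension.** Following Kouritzin (1996), Berger's Theorem 2.1′ allows approximating Gaussian processes other than Brownian motion. Our method improves that result as well, and it also covers errors with long memory.

**Condition 2.4′.** There are $H\in[\frac12,1)$, $\eta\in(0,H)$, $\lambda\in[q,1)$ and a continuous $\mathbb R^d$-valued process $(X(t))_{t\ge0}$ such that, almost surely and for every $\varepsilon>0$,

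$$\|X(n)\|=O(n^{H+\varepsilon}),\qquad\max_{1\le k\le n^\lambda}\|X(n+k)-X(n)\|=O(n^{\lambda H+\varepsilon}),\tag{A.1}$$

$$\|S_{[t]}-X(t)\|=O(t^{H-\eta})\quad\text{for }t\ge1.\tag{A.2}$$

Let $\hat Y$ be the solution of

$$\hat Y(t)+\Lambda\int_0^t\frac{\hat Y(s)}{1+s}\,ds=X(t).$$

This is the process in formula (A.5) of Berger (1997).

**Theorem 2.1′.** *Assume Conditions 2.1–2.3 with $p=1$, and Condition 2.4′. Then, for every $\rho>\max\{\lambda H,H-\eta,1-\gamma\}$,*

$$\|[t]U_{[t+1]}-\hat Y(t)\|=o(t^\rho)\quad\text{a.s. as }t\to\infty.$$

*Proof.* Fix a small $\varepsilon>0$, and put $\beta:=H+\varepsilon$ and $\rho_1:=\max\{\lambda H+\varepsilon,H-\eta\}$. Define $m_0:=1$ and $m_{i+1}:=m_i+[m_i^\lambda]$. Let $A_0:=0$ and $A_k:=X(m_i)$ for $m_i\le k<m_{i+1}$.

There are $O(2^{j(1-\lambda)})$ points $m_i$ in $[2^j,2^{j+1})$. Since $\lambda\ge q$, (A.1) and (A.2) give

$$\sum_{k\le n}\|A_k-A_{k-1}\|=O(n^{1-q+\lambda H+\varepsilon}),\qquad\|S_k-A_k\|=O(k^{\rho_1}).$$

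By Lemma 3.3, $\|T_n\|=O(n^{\rho_1})$. Also $\|S_n\|=O(n^\beta)$ and $\beta-(1-q)\le qH+\varepsilon\le\rho_1$. Proposition 3.1 and (A.2) therefore yield $\mathcal LZ(t)=X(t)+O(t^{\rho_1})$.

Lemma 3.2, applied to $t\mapsto\hat Y(t-1)$, shows that $\hat Y(t)=O(t^\beta)$. As $\beta<1$, it follows that $\mathcal L\hat Y(t)=X(t)+O(1)$. Thus $\mathcal L(Z-\hat Y)(t)=O(t^{\rho_1})$, and Lemma 3.2 completes the proof. □

**Remark A.1.** Berger's Condition 2.4′ requires a centered Gaussian process $X$ with $E\|X(n)\|^2=O(n^{1+\varepsilon})$ and $\max_{k\le n^\lambda}E\|X(n+k)-X(n)\|^2=O(n^{\lambda+\varepsilon})$ for all $\lambda\in(\frac13,1)$ and $\varepsilon>0$. By Gaussian tail bounds and the Borel–Cantelli lemma, (A.1) then holds with $H=\frac12$ for all such $\lambda$. So in his Theorem 2.1′ the range (1.3) can be replaced by

$$\sigma<\min\{\tfrac12(1-q),\ \tfrac13,\ \eta,\ \gamma-\tfrac12\}.$$

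For fractional Brownian motion with Hurst index $H\ge\frac12$, (A.1) holds with $\lambda=q$. We make no claim of optimality for $H>\frac12$.

## REFERENCES

BERGER, E. (1986). Asymptotic behaviour of a class of stochastic approximation procedures. *Probab. Theory Related Fields* **71** 517–552.

BERGER, E. (1997). An almost sure invariance principle for stochastic approximation procedures in linear filtering theory. *Ann. Appl. Probab.* **7** 444–459.

BUTYRIN, B., MOULINES, E., NAUMOV, A. and SAMSONOV, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

HEUNIS, A. (1994). Rates of convergence for an adaptive filtering algorithm driven by stationary dependent data. *SIAM J. Control Optim.* **32** 116–139.

KERSTING, G. (1977). Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.* **5** 954–965.

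KESLIN, J. and WU, W. B. (2026). Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.

KOURITZIN, M. A. (1996). On the interrelation of almost sure invariance principles for certain stochastic adaptive algorithms and for partial sums of random variables. *J. Theoret. Probab.* **9** 811–840.

KOURITZIN, M. A. and SADEGHI, S. (2015). Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414.

ŁOCHOWSKI, R. M. (2015). A new theorem on the existence of the Riemann–Stieltjes integral and an improved version of the Loève–Young inequality. arXiv:1403.5413.

RUPPERT, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

TADIĆ, V. B. (2004). On the almost sure rate of convergence of linear stochastic approximation algorithms. *IEEE Trans. Inform. Theory* **50** 401–409.

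WALK, H. (1988). Limit behaviour of stochastic approximation processes. *Statist. Decisions* **6** 109–128.

WALK, H. and ZSIDÓ, L. (1989). Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.* **139** 152–177.

YOUNG, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** 251–282.

ZHANG, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. arXiv:1602.05708.
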